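\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eqp}{\operatorname{eq}}
\newcommand{\Pe}{P_{e,\mathrm{opt}}^{(M)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Testing between quantum ensembles: exact exponents and the sample complexity of state designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum ensemble is sampled together with classical labels whose correspondence to the states is unknown. Yao and Zhuang bounded the Chernoff exponent for testing between two such ensembles, determined it for uniform pure-state ensembles, and proved that testing between two $t$-designs needs $\Omega(t^2)$ samples. We strengthen both results. Their upper bound on the exponent is attained, for arbitrary weights, whenever the states within each ensemble have trivially intersecting supports. This covers all pure-state ensembles. We then determine the sample complexity of testing between designs up to a constant factor. In every fixed dimension $d\ge2$, the most distinguishable pair of uniform pure-state $t$-designs of equal cardinality needs $\Theta(t^{2d}\log\log t/\log^2t)$ samples. Below this order, no measurement does appreciably better than guessing, for any pair.
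\end{abstract}

\maketitle

State designs, projected ensembles and the outputs of quantum generative models are unordered collections of weighted states. A sample from such a collection carries a label. The label tells which samples are copies of the same state, but not which state that is. Yao and Zhuang~\cite{YZ} formulated hypothesis testing under this kind of access. They bounded the error exponent from both sides and showed that the upper bound is exact for uniform pure-state ensembles. For pairs of $t$-designs in fixed dimension, they found that the largest exponent is of order $t^{-2}$ and that a fixed error probability requires $\Omega(t^2)$ samples.

The problem is a case of composite quantum hypothesis testing. There the worst pairwise exponent is attained for finite sets of pure states, but not in general~\cite{AM,MSW}. The pure-state result does not apply to ensembles, because a state together with its random label is mixed. For sample complexity, Ref.~\cite{YLCZ} gives the scaling $N^{1-1/k}$ for estimating a distance between the $k$-th moments of $N$-state ensembles with $k$ fixed. For designs, the relevant moment order grows with $N$. Classically, randomly relabeled data form the permutation mixtures studied in Ref.~\cite{HNW}.

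In this work, we first extend the exact exponent of Ref.~\cite{YZ} to arbitrary weights and to a class of mixed states. Our main result is the exact order $t^{2d}\log\log t/\log^2t$ of the sample complexity for $t$-designs on $\mathbb C^d$. For qubits, it raises the lower bound from $t^2$ to $t^4\log\log t/\log^2t$ and supplies a matching test.

\emph{Quantum ensembles and the state description.---}
We use the model of Ref.~\cite{YZ}. Hypothesis $h\in\{0,1\}$ has prior $\eta_h>0$. It specifies an ensemble $\cE_h=\{(p_i^{(h)},\rho_i^{(h)})\}_{i=1}^N$ of distinct states on $\mathbb C^d$ with positive weights. The tester receives $M$ independent samples and the equality pattern $\Pi$ of their labels, which is a partition of $[M]=\{1,\dots,M\}$. The unnormalized state on pattern $\Pi$ and the minimum Bayes error are
\begin{equation}
\Omega_{h,\Pi}=\sum_{\mathbf i\in[N]^M:\,\eqp(\mathbf i)=\Pi}\ \bigotimes_{l=1}^Mp^{(h)}_{i_l}\rho^{(h)}_{i_l},\qquad
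\Pe=\frac12\Big[1-\sum_\Pi\|\eta_0\Omega_{0,\Pi}-\eta_1\Omega_{1,\Pi}\|_1\Big].
\label{eq:bayes}
\end{equation}

\emph{Hypothesis testing between ensembles.---}
Let $E=\lim_{M\to\infty}-M^{-1}\log\Pe$. With powers taken on supports, set
\begin{equation}
\xi_\pi=-\log\min_{0\le\alpha\le1}\sum_{i=1}^N\Tr\Big[\big(p_i^{(0)}\rho_i^{(0)}\big)^\alpha\big(p_{\pi(i)}^{(1)}\rho_{\pi(i)}^{(1)}\big)^{1-\alpha}\Big],\qquad \xi_{\rm acr}=\min_{\pi\in S_N}\xi_\pi .
\label{eq:xi}
\end{equation}
Theorem~2 of Ref.~\cite{YZ} states that $\min\{\xi_{\rm in},\xi_{\rm acr}\}\le E\le\xi_{\rm acr}$, and its upper bound holds for the limit superior. Here $\xi_{\rm in}$ is the smallest Chernoff exponent between two different labelings of one ensemble. Equality is proved there for uniform pure-state ensembles and for ensembles with two common pure components. The following theorem contains both cases (see Appendix~\ref{app:exp} for a proof).

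\begin{theorem}[Exact Chernoff exponent]\label{thm:exp}
Suppose that $\supp\rho_i^{(h)}\cap\supp\rho_j^{(h)}=\{0\}$ for $i\ne j$ and $h=0,1$. There is a constant $K$, depending only on the ensembles, such that for every $M$,
\[
\Pe\le K(M+1)^{2Nd}e^{-M\xi_{\rm acr}}.
\]
Hence $E=\xi_{\rm acr}$. In particular, this holds for all pure-state ensembles, with arbitrary weights.
\end{theorem}

The condition also holds for generic states of rank at most $d/2$. It imposes no relation between the two ensembles.

\emph{Testing between state designs.---}
A uniform pure-state ensemble is a $t$-design if its moments $N^{-1}\sum_i\rho_i^{\otimes r}$ equal the Haar moments for all $r\le t$. We take equal priors, and let $M_\epsilon$ be the least $M$ with $\Pe\le\epsilon$. Define
\[
k_t=\frac{t^2\log\log t}{(\log t)^2},\qquad M^\star_t=t^{2d-2}k_t=\frac{t^{2d}\log\log t}{(\log t)^2}.
\]
Our main result is the following (see Appendices~\ref{app:geo}--\ref{app:ach} for a proof).

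\begin{theorem}[Sample complexity of testing between $t$-designs]\label{thm:main}
For every $d\ge2$ there are constants $c_d,C_d>0$ such that the following holds for all sufficiently large $t$.
\begin{enumerate}
\item[(a)] Every pair of finite uniform pure-state $t$-designs of equal cardinality on $\mathbb C^d$ has $\Pe\ge\frac12-\frac1t$ for all $M\le c_dM^\star_t$.
\item[(b)] Some such pair has $\Pe\le\frac1t$ for all $M\ge C_dM^\star_t$.
\end{enumerate}
Consequently, for every fixed $\epsilon\in(0,1/2)$, as $t\to\infty$,
\[
\min_{\cE_0,\cE_1}M_\epsilon=\Theta_d\!\left(\frac{t^{2d}\log\log t}{(\log t)^2}\right).
\]
\end{theorem}

Both halves of the proof reflect one mechanism, which we first describe informally. The smallest $t$-designs have $N\asymp t^{2d-2}$ states, and each label occurs about $k=M/N$ times. With $K$ copies of a state, a feature of degree $t$ is visible with strength $e^{-\Theta(t^2/K)}$. A polynomially small signal can be accumulated over the ensemble, so $K\asymp t^2/\log t$ copies are needed.

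Correlations among $m$ labels with nearby states imitate $K=mk$ copies of a single state. This weakens the signal by a factor $(\log t)^{-\Theta(m)}$, which is affordable up to $m\asymp\log t/\log\log t$. The threshold is therefore $k\asymp k_t$. The test in part (b) carries out this imitation. For part (a), we deform one design into the other through designs of comparable strength, and show that every observable is nearly constant along the deformation.

\emph{Discussions.---}
The pair constructed for Theorem~\ref{thm:main}(b) has the optimal exponent order $E=\Theta_d(t^{-2})$. Its error nevertheless stays near $1/2$ until $ME$ reaches $t^{2d-2-o(1)}$. The Chernoff exponent thus does not predict the cost of a fixed-error test between designs. We have not optimized the dependence of the constants on $d$. Theorem~\ref{thm:exp} does not address ensembles whose supports intersect, such as ensembles of full-rank states.

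\appendix

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

We orthogonalize eigenspaces in decreasing order of their eigenvalues. This type of measurement was used for multiple simple hypotheses by Nussbaum and Szko{\l}a~\cite{NS}, who also considered trivially intersecting supports, and by Li~\cite{Li}. Here we must show that only overlaps \emph{between} the hypotheses contribute to the error.

Fix a pattern $\Pi$ with at most $N$ blocks. For each $h$ and each of the at most $N!$ sequences with $\eqp(\mathbf i)=\Pi$, put $A_{h,\mathbf i}=\bigotimes_lp^{(h)}_{i_l}\rho^{(h)}_{i_l}$. Each such operator has at most $(M+1)^{Nd}$ distinct positive eigenvalues. List the corresponding spectral projectors of all these operators as $Q_1,\dots,Q_L$, with eigenvalues $w_1\ge\dots\ge w_L$. Then $L\le2N!(M+1)^{Nd}$. Let $h(j)$ be the hypothesis to which $Q_j$ belongs. The next lemma extends Lemma~1 of Ref.~\cite{YZ}.

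\begin{lemma}\label{lem:frame}
There is $\kappa>0$, independent of $M$ and $\Pi$, such that the nonzero eigenvalues of $\sum_{j\in J}Q_j$ are at least $\kappa$ whenever $h(j)$ is constant on $J$.
\end{lemma}

\begin{proof}
Fix $h$. Let $V_i$ be an isometry whose columns are eigenvectors spanning $\supp\rho_i^{(h)}$. By assumption, $\|V_i^\dagger V_j\|<1$ for $i\ne j$. The block Gram matrix $G_n=\big((V_i^\dagger V_j)^{\otimes n}\big)_{i,j}$ therefore satisfies $I/2\le G_n\le2I$ for all $n$ above some $n_0$.

The sum in the lemma has the same nonzero eigenvalues as a principal submatrix of $\bigotimes_{B\in\Pi}G_{|B|}$. Replace each factor with $|B|>n_0$ by the identity. This changes the matrix, and its principal submatrices, by a factor between $2^{-N}$ and $2^N$ in the operator order. The new matrix is a direct sum of copies of a matrix from a fixed finite list. The nonzero eigenvalues of its principal submatrices thus belong to a fixed finite set. The min--max principle gives the claim.
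\end{proof}

Let $S_j^h$ project onto the support of $\sum_{i\le j,\,h(i)=h}Q_i$. Let $S_j$ project onto the support of $S_j^0+S_j^1$, with $S_0=0$. Measure the orthogonal projectors $S_i-S_{i-1}$, and answer $h(i)$ on outcome $i$. The remaining outcome $I-S_L$ never occurs.

The numbers $\beta_j=(\Tr S_j^0S_j^1)^{1/2}$ are nondecreasing, and
\[
\|S_i-S_i^0-S_i^1\|_2^2=\Tr S_i-\Tr S_i^0-\Tr S_i^1+2\beta_i^2\le2\beta_i^2 .
\]
Suppose $h(i)\ne h(j)$. If $i>j$, then $(S_i-S_{i-1})Q_j=0$. If $i<j$, then $S_i^{h(j)}=S_{i-1}^{h(j)}$, and so
\[
\|(S_i-S_{i-1})Q_j\|_2\le2\sqrt2\,\beta_j+\|(S_i^{h(i)}-S_{i-1}^{h(i)})Q_j\|_2\le4\beta_j .
\]
By Lemma~\ref{lem:frame} and the ordering of the $w_j$, the error on pattern $\Pi$ is at most
\[
16L\sum_jw_j\beta_j^2\le16L^2\kappa^{-2}\sum_{h(i)=0,\ h(i')=1}\min\{w_i,w_{i'}\}\Tr Q_iQ_{i'} .
\]
In the last sum, the terms coming from $A_{0,\mathbf i}$ and $A_{1,\mathbf i'}$ total at most $\Tr A_{0,\mathbf i}^\alpha A_{1,\mathbf i'}^{1-\alpha}$, for any $\alpha\in[0,1]$. Since $\mathbf i$ and $\mathbf i'$ have the same pattern, $\mathbf i'=\pi(\mathbf i)$ for some $\pi\in S_N$. Choose the minimizer $\alpha_\pi$ in Eq.~\eqref{eq:xi}. Summed over $\Pi$, these terms are at most
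\[
\sum_{\pi\in S_N}\sum_{\mathbf i\in[N]^M}\Tr A_{0,\mathbf i}^{\alpha_\pi}A_{1,\pi(\mathbf i)}^{1-\alpha_\pi}=\sum_{\pi\in S_N} e^{-M\xi_\pi}\le N!\,e^{-M\xi_{\rm acr}} .
\]
This proves the error bound. The converse of Ref.~\cite{YZ} then gives $E=\xi_{\rm acr}$. \hfill$\square$

\section{Geometry of state designs}\label{app:geo}

\subsection{Notation and standard estimates}

From now on, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. We take $t$ large and put $D=2d-2\ge2$.

Pure states are rank-one projectors, with geodesic distance $\theta(x,y)=\arccos\sqrt{\Tr xy}$ and Haar probability measure $\mu$. Balls have measure $\mu(B(x,r))=\sin^Dr$ for $r\le\pi/2$. We write $A^r$ for the open $r$-neighborhood of a set $A$, and $\mu(f)=\int f\,d\mu$. For functions, $\|\cdot\|_p$ is the $L^p(\mu)$ norm.

Let $\cP_s$ be the space of functions $x\mapsto\Tr(Tx^{\otimes s})$ with $T$ Hermitian, that is, the real polynomials of degree at most $s$. A list $X=(x_1,\dots,x_N)$ has empirical measure $\mu_X$. It is an $s$-design if $\mu_X=\mu$ on $\cP_s$. We allow lists to have repeated entries.

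Fix an orthonormal basis $\{H_a\}$ of the traceless Hermitian matrices, and set
\[
L_af(x)=\frac{d}{du}f(e^{iuH_a}xe^{-iuH_a})\Big|_{u=0},\qquad \Delta=\sum_aL_a^2 .
\]
We use the following standard facts. Every unit-speed geodesic is an orbit $e^{iuH}xe^{-iuH}$ with $H$ traceless and $\|H\|=1$. The $L_a$ preserve $\cP_s$, commute with $\Delta$, and satisfy $\mu(L_af)=0$. Each $L_a$ is a linear combination of commutators $[L_b,L_{b'}]$. Finally, $-\Delta$ equals $2n(n+d-1)$ on the orthogonal complement of $\cP_{n-1}$ in $\cP_n$.

For $f\in\cP_s$ and $p\in\{1,\infty\}$, we have
\begin{gather}
\|L_af\|_p\le2s\|f\|_p,\label{eq:bern}\\
\int\sup_{y\in B(x,r)}|f(y)-f(x)|\,d\mu(x)\le(e^{Crs}-1)\|f\|_1,\label{eq:osc}\\
\|f\|_\infty\le Cs^D\|f\|_1.\label{eq:nik}
\end{gather}
Equation~\eqref{eq:bern} is Bernstein's inequality. Along an orbit, $f$ is bounded and of exponential type at most $2s$, so its derivative is a fixed combination of translates with total coefficient mass $2s$. For Eq.~\eqref{eq:osc}, expand $f(y)=\sum_n(\sum_av_aL_a)^nf(x)/n!$ with $|v_a|\le Cr$, and apply Eq.~\eqref{eq:bern} to each product of the $L_a$. For Eq.~\eqref{eq:nik}, take $r=1/s$ and restrict the integral to the ball of radius $r$ around a maximum of $|f|$.

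We need two kernels. The first is the Jackson kernel
\[
J_q(x,y)=\Big(\frac{\sin q\theta}{q\sin\theta}\Big)^{2D+2},\qquad\theta=\theta(x,y).
\]
It is a polynomial of degree $(D+1)(q-1)$ in $\Tr xy$. It equals $1$ at $\theta=0$, is at least $c$ for $\theta\le1/q$, and satisfies $0\le J_q\le\min\{1,C(q\theta)^{-2D-2}\}$.

For the second, fix a smooth $\varphi\ge0$ that is supported in $[0,1)$ and equals $1$ near $0$. For $r\le1$, let $S_r$ be the averaging operator with kernel proportional to $\varphi(\theta(x,y)/r)$. It commutes with every $L_a$. The first and second derivatives of its kernel are bounded by $Cr^{-D-1}$ and $Cr^{-D-2}$. By the mean value theorem and the Schur test,
\begin{equation}
\|(I-S_r)f\|_\infty\le Cr\max_a\|L_af\|_\infty,\qquad\|\Delta S_rf\|_2\le Cr^{-2}\|f\|_2 .
\label{eq:smooth}
\end{equation}

\subsection{Matching two designs}

Spherical designs lie within $O(1/t)$ of the uniform measure in the $p$-Wasserstein distance for each finite $p$~\cite{BC}. We need a projective version with $p=\infty$. The passage from a discrepancy bound to a matching is in the spirit of Laczkovich~\cite{Lac}.

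\begin{lemma}\label{lem:match}
There is a constant $C_0$ such that, for every $t$-design $X$ and every Borel set $A$,
\begin{equation}
\mu_X(A)\le\mu(A^{C_0/t}),\qquad\mu(A)\le\mu_X(A^{C_0/t}).
\label{eq:spread}
\end{equation}
In particular, $N\ge ct^D$, and $cr^D\le\mu_X(B(x,r))\le Cr^D$ for $2C_0/t\le r\le1$. Any two $t$-designs $X,Y$ of the same size can be ordered so that $\theta(x_i,y_i)\le2C_0/t$ for all $i$.
\end{lemma}

\begin{proof}
Take $q=\lfloor t/(D+1)\rfloor$, and let $J$ be $J_q$ divided by its Haar mean, which is of order $t^{-D}$. The design property gives $\int J(x,y)\,d\mu_X(x)=1$. Hence $\mu_X(B(y,1/q))\le Ct^{-D}$. By covering, $\mu_X(B(y,r))\le Cr^D$ for all $r\ge1/t$.

Let $f$ be continuously differentiable, and put $G(z)=\sup_{B(z,1/t)}|\nabla f|$. Then $|\nabla f(z)|\le Ct^D\int_{B(z,1/t)}G\,d\mu$, so
\[
|f(x)-f(y)|\le C\theta\,t^D\int_{B(x,\theta+1/t)}G\,d\mu,\qquad\theta=\theta(x,y).
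\]
The measure $J(x,y)\,d\mu_X(x)\,d\mu(y)$ couples $\mu_X$ and $\mu$, and under it $\theta$ is independent of $x$. Integrating first over $x$ and then over $\theta$ gives
\begin{equation}
|\mu_X(f)-\mu(f)|\le C\,\mathbb E\big[\theta(1+t\theta)^D\big]\,\mu(G)\le\frac Ct\,\mu(G).
\label{eq:koksma}
\end{equation}

Let $1/t\le r\le1$, $U=A^r$, $W=U^{2r}\setminus U$, and $f=S_r1_U$. Then $f\ge1_A$ and $\mu(f)=\mu(U)$. If $B(z,r)$ misses $U$, then $\nabla f(z)=0$. Otherwise $B(z,r)\setminus U\subseteq W$, and we use $\nabla f=-\nabla S_r1_{U^c}$. In both cases,
\[
|\nabla f(z)|\le Cr^{-D-1}\mu(W\cap B(z,r)).
\]
Thus $G(z)\le Cr^{-D-1}\mu(W\cap B(z,2r))$, and $\mu(G)\le C\mu(W)/r$. Choose $rt$ to be a large constant. Equation~\eqref{eq:koksma} then gives
\[
\mu_X(A)\le\mu(U)+\mu(W)\le\mu(A^{3r}).
\]

This is the first inequality in Eq.~\eqref{eq:spread}. Applying it to the complement of $A^{3r}$ gives the second. The bounds on $N$ and on balls follow by taking $A$ to be a point or a ball. Finally, $\mu_X(A)\le\mu_Y(A^{2C_0/t})$ is Hall's condition for the required matching.
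\end{proof}

\subsection{Connecting two designs}

We correct moments by moving points, using a sampling inequality for gradients. This follows the approach of Bondarenko, Radchenko and Viazovska to the existence of designs~\cite{BRV}. The distance between two lists is $\max_i\theta(z_i,z_i')$.

\begin{lemma}\label{lem:path}
There is $c_1\in(0,1)$ such that the following holds with $s=\lfloor c_1t\rfloor$.
\begin{enumerate}
\item[(a)] After reordering, any two $t$-designs of size $N$ are joined by a path $Z(u)$, $0\le u\le1$, of $s$-designs of size $N$, with Lipschitz constant at most $4C_0/t$.
\item[(b)] If a $t$-design of size $N$ exists, then so does an $s$-design with $N$ distinct entries.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ be a $t$-design. Put
\[
[f]=\sum_a\|L_af\|_1,\qquad e(Z)=\sup\{|\mu_Z(f)-\mu(f)|:f\in\cP_s,\ [f]\le1\}.
\]
Only constants have $[f]=0$. Fix $\gamma\in(0,1)$ so that the factor $e^{Crs}-1$ in Eq.~\eqref{eq:osc} is at most $1/4$ at $r=2\gamma/s$. We take $c_1$ small, and in particular $C_0/t\le\gamma/s$. The other constants in this proof do not depend on $c_1$.

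\emph{Sampling inequalities.} Applying Eq.~\eqref{eq:spread} to level sets gives, for continuous $g\ge0$,
\[
\mu\Big(\inf_{B(\cdot,\gamma/s)}g\Big)\le\mu_X(g)\le\mu\Big(\sup_{B(\cdot,\gamma/s)}g\Big).
\]
Let $Z$ be within $\gamma/s$ of $X$, and let $I\subseteq[N]$ omit at most two indices. Then, for $f\in\cP_s$,
\begin{equation}
\frac1N\sum_{i\in I}\sum_a|L_af(z_i)|\ge\frac12[f],\qquad
\frac1N\sum_{i=1}^N\sup_{B(x_i,1/s)}|L_aL_bf|\le Cs[f].
\label{eq:mz}
\end{equation}
For the first inequality, Eq.~\eqref{eq:osc} bounds the sum over all indices below by $\frac34[f]$. By Eq.~\eqref{eq:nik}, the omitted terms contribute at most $Cs^D[f]/N\le Cc_1^D[f]\le\frac14[f]$. The second inequality follows from Eqs.~\eqref{eq:osc} and \eqref{eq:bern}.

\emph{Correction.} Suppose that $Z$ is within $\gamma/(2s)$ of $X$ and that $s\,e(Z)$ is below a small constant. By Eq.~\eqref{eq:mz} and the Hahn--Banach theorem, there are real numbers $v_{ia}$, vanishing for $i\notin I$, such that
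\[
|v_{ia}|\le2e(Z),\qquad\frac1N\sum_{i,a}v_{ia}L_af(z_i)=\mu(f)-\mu_Z(f)\quad(f\in\cP_s).
\]
Conjugate $z_i$ by $\exp(\mathrm i\sum_av_{ia}H_a)$. The new list $Z'$ is within $Ce(Z)$ of $Z$. Taylor's formula and Eq.~\eqref{eq:mz} give $e(Z')\le Cs\,e(Z)^2\le e(Z)/2$. The iterates of this step stay within $\gamma/s$ of $X$. They converge to an $s$-design within $Ce(Z)$ of $Z$, whose entries outside $I$ are unchanged.

\emph{Proof of (a).} Consider two $s$-designs that are within $\gamma/(4s)$ of $X$ and within $\delta\le4C_0/t$ of each other. Let $Z$ be their entrywise geodesic midpoint. A second-order Taylor expansion at $Z$ gives $e(Z)\le Cs\delta^2$, because the linear terms for the two endpoints cancel. Correcting $Z$ produces an $s$-design within $\delta/2+Cs\delta^2$ of both endpoints.

Start from the matching in Lemma~\ref{lem:match}, with $\delta_0=2C_0/t$, and subdivide repeatedly. The step lengths are bounded by the sequence $\delta_{n+1}=\frac12\delta_n(1+2Cs\delta_n)$. For small $c_1$, induction gives
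\[
2^n\delta_n\le\delta_0\exp\Big(2Cs\sum_{l<n}\delta_l\Big)\le\delta_0e^{8Cs\delta_0}\le2\delta_0 .
\]
All the lists therefore remain within $2\delta_0\le\gamma/(4s)$ of $X$, so the construction can continue. It defines a $2\delta_0$-Lipschitz map on the dyadic rationals, which extends to $[0,1]$ by continuity.

\emph{Proof of (b).} Start from $X$. If two entries coincide, move one of them slightly and then correct the list while keeping these two fixed. The total displacement can be made arbitrarily small, so distinct entries stay distinct. Finitely many such steps remove all coincidences.
\end{proof}

\section{Proof of the converse in Theorem~\ref{thm:main}}\label{app:conv}

\subsection{Symmetrized states}

Call $(\mathbb C^d)^{\otimes k}$ a register, and write $\tau_x=x^{\otimes k}$. Let $A$ and $B$ be permutation-invariant operators on $n$ and $n'$ registers. Define $A\cdot B$ by averaging $A\otimes B$ over all permutations of the $n+n'$ registers. Then
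\[
\|A\cdot B\|_1\le\|A\|_1\|B\|_1 .
\]
This is the product in the symmetric algebra over the operators on one register. That algebra is a polynomial ring, so we may compute with quotients in its field of fractions. All products, powers and quotients of the $\tau_x$ below are meant in this sense. We take norms only of expressions whose denominators cancel.

The state $\Phi_Z=\prod_{i=1}^N\tau_{z_i}$ describes $k$ copies of each entry of $Z$, with the registers in uniformly random order. We call a quantity \emph{negligible} if it is $O(t^{-A})$ for every fixed $A$.

\begin{lemma}[Indistinguishability with $k$ copies per label]\label{lem:key}
Consider a sequence $t\to\infty$ and pairs of $t$-designs $X,Y$ of common size $N\le t^{O(1)}$. If $t\le k=o(k_t)$, then $\|\Phi_X-\Phi_Y\|_1$ is negligible.
\end{lemma}

\begin{proof}
Let $T$ be the sign of $\Phi_X-\Phi_Y$. It is Hermitian and permutation invariant, with $\|T\|\le1$. Write $\langle A\rangle=\Tr(TA)$ and $F(Z)=\langle\Phi_Z\rangle$, so that $\|\Phi_X-\Phi_Y\|_1=F(X)-F(Y)$. Let $\partial_{ia}$ denote $L_a$ acting on the $i$-th entry, and let $s=\lfloor c_1t\rfloor$. We will prove the following.

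\emph{Claim.} For every $s$-design $Z$ of size $N$ there is $g\in\cP_s$ such that $\max_{i,a}|\partial_{ia}F(Z)-L_ag(z_i)|$ is negligible, uniformly in $Z$.

The claim implies the lemma. At almost every time on the path of Lemma~\ref{lem:path}, the velocity of $z_i$ is $\sum_av_{ia}L_a$ with $|v_{ia}|\le C$. Fix such a time and the corresponding $g$. The sum $\sum_ig(z_i(u))$ is constant along the path, so $\sum_{i,a}v_{ia}L_ag(z_i)=0$. As $N\le t^{O(1)}$, the derivative $\sum_{i,a}v_{ia}\partial_{ia}F$ is negligible. Integration over $u$ finishes the argument.

To prove the claim, we construct local versions of $g$ and then join them. All estimates below are uniform in $Z$.

\paragraph*{\textbf{Parameters.}}
Put $\ell=\log t$ and $w=\min\{\sqrt{\log\ell},(k_t/k)^{1/4}\}$, so that $w\to\infty$. Set
\[
j=\lceil w\ell\rceil,\qquad m=\lceil w^2\ell/\log\ell\rceil,\qquad R=\ell^{1.1}/t,\qquad h=\ell^{0.6}/t,\qquad\delta=\ell^{-0.1}.
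\]
Then
\begin{equation}
m\le\ell+1,\qquad jmk\le Ct^2/w,\qquad kRh=o(\delta^2),\qquad\delta^m\le t^{-w^2/10}.
\label{eq:par}
\end{equation}
Let $\varepsilon=4k\,2^m\delta^m$. Since $4^j=t^{O(w)}$, even $4^j\varepsilon$ is negligible.

\paragraph*{\textbf{Replacing one state.}}
Choose a maximal $h$-separated set of pure states. The balls of radius $h/2$ around its points are disjoint. By Lemma~\ref{lem:match} applied to $Z$, each contains at least $cNh^D\ge c\ell^{1.2}\ge2m$ entries of $Z$. Form $2m$ disjoint \emph{groups} of indices, each containing one index from every ball. Every pure state is then within $2h$ of an entry of each group.

Write $\tau_i=\tau_{z_i}$ and $\Phi_G=\prod_{i\in G}\tau_i$. If $G$ is a group, $b\in G$, and $\theta(x,z_b)\le3R$, then
\begin{equation}
\|\Phi_G\,(1-\tau_x/\tau_b)\|_1\le\delta .
\label{eq:chain}
\end{equation}
To see this we shift states along a chain, a device used for perturbed lattices by Peres and Sly~\cite{PS}. Divide a geodesic from $x$ to $z_b$ into steps of length at most $h$. Replace the interior points by nearby entries of $G$, and erase loops. This gives distinct indices $i_1,\dots,i_n=b$ in $G$, with $n\le CR/h$, such that consecutive members of $x,z_{i_1},\dots,z_{i_n}$ are within $5h$.

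The pure states $\tau_x\otimes\tau_{i_1}\otimes\dots\otimes\tau_{i_{n-1}}$ and $\tau_{i_1}\otimes\dots\otimes\tau_{i_n}$ have squared overlap at least $1-25knh^2$. Their difference has trace norm at most $C\sqrt{kRh}\le\delta$. Appending the other members of $G$ and symmetrizing proves Eq.~\eqref{eq:chain}.

\paragraph*{\textbf{Local polynomials.}}
Divide the groups into two families, indexed by $e=1,2$, of $m$ groups each. Choose a finite set of centers $o$ whose balls $B(o,R)$ cover the pure states. For each $o$ and $e$, pick indices $b_1,\dots,b_m$, one from each group of family $e$, with $\theta(o,z_{b_l})\le2h$. Define
\begin{gather*}
\cR_{o,e}(x)=\prod_{l=1}^m\Big(1-\frac{\tau_x}{\tau_{b_l}}\Big),\qquad
\cQ_{o,e}(x)=\frac{1-\cR_{o,e}(x)}{\tau_x}=\sum_{\emptyset\ne I\subseteq[m]}\frac{(-\tau_x)^{|I|-1}}{\prod_{l\in I}\tau_{b_l}},\\
g_{o,e}(x)=\sum_{\emptyset\ne I\subseteq[m]}\frac{(-1)^{|I|-1}}{|I|}\Big\langle\tau_x^{|I|}\,\frac{\Phi_Z}{\prod_{l\in I}\tau_{b_l}}\Big\rangle .
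\end{gather*}
Each bracket is the expectation of an observable of norm at most $1$ on $|I|k$ copies of $x$. Therefore
\begin{equation}
g_{o,e}(x)=\Tr(T'x^{\otimes mk})\quad\text{for some Hermitian }T'\text{ with }\|T'\|\le2^m\le2t .
\label{eq:copies}
\end{equation}
We have $\|L_a\tau_x\|_1\le2k$, and differentiation gives
\[
L_ag_{o,e}(x)=\langle\Phi_Z\,\cQ_{o,e}(x)\,L_a\tau_x\rangle,\qquad
\partial_{ia}F(Z)=\langle(\Phi_Z/\tau_i)\,L_a\tau_x\rangle\big|_{x=z_i}.
\]

Let $\Psi$ be a product of the $\tau_i$ over an index set containing all groups of family $e$. Applying Eq.~\eqref{eq:chain} once in each group gives
\begin{equation}
\|\Psi\,\cR_{o,e}(x)\|_1\le\delta^m\qquad(x\in B(o,2R)).
\label{eq:rem}
\end{equation}
We use this bound twice. First, suppose that $i$ lies in no group of family $e$. From $1/\tau_i-\cQ_{o,e}(z_i)=\cR_{o,e}(z_i)/\tau_i$ we obtain
\begin{equation}
|\partial_{ia}F(Z)-L_ag_{o,e}(z_i)|\le\varepsilon\qquad\text{if }z_i\in B(o,2R).
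\label{eq:loc1}
\end{equation}
Second, at every point $x$ we have the identity
\[
\cQ_{o,1}-\cQ_{o',2}=\cQ_{o,1}\cR_{o',2}-\cQ_{o',2}\cR_{o,1}.
\]
Multiply it by $\Phi_Z$ and expand the two factors $\cQ$ on the right. The families are disjoint, so Eq.~\eqref{eq:rem} applies to each of the fewer than $2^{m+1}$ terms. Hence
\begin{equation}
|L_ag_{o,1}-L_ag_{o',2}|\le\varepsilon\qquad\text{on }B(o,2R)\cap B(o',2R).
\label{eq:loc2}
\end{equation}

Let $g_o=g_{o,1}$. Define $\omega_a(x)$ to be the value at $x$ of $L_ag_o$, where $o$ is the center nearest to $x$ and ties are broken in a fixed order. Every index is absent from at least one family. Equations~\eqref{eq:loc1} and \eqref{eq:loc2} therefore give
\begin{equation}
|\omega_a-L_ag_o|\le2\varepsilon\ \text{ on every }B(o,2R),\qquad|\partial_{ia}F(Z)-\omega_a(z_i)|\le2\varepsilon .
\label{eq:omega}
\end{equation}

\paragraph*{\textbf{Reducing the degree.}}
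Let $f_a$ be the orthogonal projection of $\omega_a$ onto $\cP_s$. On $\cP_s^\perp$ we have $-\Delta\ge s^2$. By Eq.~\eqref{eq:smooth}, we can choose $r=C/t$ so that $S=S_r$ has norm at most $1/2$ there. Since $S$ commutes with $\Delta$,
\begin{equation}
\|\omega_a-f_a\|_2\le2^j\|(I-S)^j\omega_a\|_2 .
\label{eq:high}
\end{equation}
The value of $(I-S)^j\omega_a$ at $x$ depends only on the values of $\omega_a$ within distance $jr\le R$ of $x$. So, for $x\in B(o,R)$,
\[
|(I-S)^j\omega_a(x)|\le2^{j+1}\varepsilon+\|(I-S)^jL_ag_o\|_\infty .
\]
Apply the first bound in Eq.~\eqref{eq:smooth} $j$ times, and then Eq.~\eqref{eq:copies} and Lemma~\ref{lem:der} of Appendix~\ref{app:math}. That lemma applies because $j+1\le t\le mk$. By Eq.~\eqref{eq:par}, the last norm is at most
\[
(C/t)^j\,(Cjmk)^{(j+1)/2}\,2^m\le t^C(C/w)^{j/2}.
\]
This remains negligible after multiplication by $2^j$. Equation~\eqref{eq:high} now shows that $\|\omega_a-f_a\|_2$ is negligible.

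Consequently, $\phi=f_a-L_ag_o$ is negligible in $L^2(B(o,2R))$. Its derivatives up to order three are bounded by $t^C$, by Eqs.~\eqref{eq:bern}, \eqref{eq:nik}, \eqref{eq:copies} and $\|f_a\|_2\le\|\omega_a\|_2$. The Gagliardo--Nirenberg interpolation inequality, rescaled to this ball, states that
\[
\|\phi\|_{C^2}\le CR^{-C}\|\phi\|_{L^2}^\beta\|\phi\|_{C^3}^{1-\beta}
\]
for some $\beta>0$ depending only on $D$. Therefore
\begin{equation}
\max_{a,o}\|f_a-L_ag_o\|_{C^2(B(o,2R))}\ \text{ is negligible.}
\label{eq:c2}
\end{equation}

\paragraph*{\textbf{A global polynomial.}}
We use an approximate form of the Casimir proof of Whitehead's first lemma. The function $\sum_aL_af_a$ has mean zero, so we may define
\[
g=\Delta^{-1}\sum_aL_af_a\in\cP_s .
\]
By Eq.~\eqref{eq:c2}, on each $B(o,2R)$ the function $\Delta(L_bg-f_b)=\sum_aL_bL_af_a-\Delta f_b$ differs negligibly from $L_b\Delta g_o-\Delta L_bg_o=0$. By the spectral gap of $\Delta$ and Eq.~\eqref{eq:nik}, $L_bg-f_b$ is uniformly within a negligible amount of its mean, which is $-\mu(f_b)$.

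To bound this mean, write $L_b=\sum_{a,a'}\gamma_{aa'}[L_a,L_{a'}]$. By Eq.~\eqref{eq:c2}, the function $f_b-\sum_{a,a'}\gamma_{aa'}(L_af_{a'}-L_{a'}f_a)$ is negligible everywhere. Its integral is $\mu(f_b)$. Thus $\|L_bg-f_b\|_\infty$ is negligible. Together with Eqs.~\eqref{eq:omega} and \eqref{eq:c2}, this proves the claim.
\end{proof}

\subsection{Random sampling}

Suppose that Theorem~\ref{thm:main}(a) fails for every $c_d>0$. Then there are a sequence $t\to\infty$ and pairs of $t$-designs $X,Y$ with $M=o(M^\star_t)$ and $\Pe<1/2-1/t$. Passing to a subsequence, we may assume that one of the following two cases always holds.

First, suppose $N>t^{4d+2}$. A label repeats with probability at most $M^2/N\le t^{-2}$. The patterns with a repetition thus contribute at most $2t^{-2}$ to $\sum_\Pi\|\Omega_{0,\Pi}-\Omega_{1,\Pi}\|_1$. The one remaining pattern contributes no more than they do, because $\sum_\Pi\Omega_{h,\Pi}=(I/d)^{\otimes M}$ under both hypotheses. Equation~\eqref{eq:bayes} gives $\Pe\ge1/2-t^{-2}$, a contradiction.

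Second, suppose $N\le t^{4d+2}$. Put $k=\max\{t,\lceil6M/N\rceil\}$. Since $N\ge ct^D$, we have $k=o(k_t)$. Given $\Phi_X$ or $\Phi_Y$, draw $M$ independent uniform register indices. Output their equality pattern and, for each draw, an unused copy from the chosen register. This channel reproduces the sampling experiment unless some register is drawn more than $k$ times. That event has probability at most
\[
N\binom MkN^{-k}\le N\Big(\frac{eM}{Nk}\Big)^k\le N2^{-t}.
\]
By data processing and Lemma~\ref{lem:key}, $1/2-\Pe$ is negligible. This is again a contradiction. \hfill$\square$

\section{Proof of achievability in Theorem~\ref{thm:main}}\label{app:ach}

\paragraph*{\textbf{The two designs.}}
Theorem~2.2 of Ref.~\cite{EMO} states that a smooth, connected, compact real algebraic manifold of dimension $D$ has equal-weight polynomial $t$-designs of every size $N\ge Ct^D$. Apply it to the rank-one projectors with strength $\lceil t/c_1\rceil$, and then apply Lemma~\ref{lem:path}(b). We obtain a $t$-design $X$ with $N\le Ct^D$ distinct states.

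As in Ref.~\cite{YZ}, the second design is a rotation $Y=UXU^\dagger$. For Haar-random $U$, a given $x_i$ is within $\kappa/t$ of $Y$ with probability at most $N(\kappa/t)^D$. This is at most $1/2$ for a small constant $\kappa$. Fix $U$ such that at least $N/2$ entries of $X$ have distance at least $\kappa/t$ from $Y$. Every matching of $X$ with $Y$ then has mean infidelity at least $c/t^2$. The results of Ref.~\cite{YZ} give $E=\Theta_d(t^{-2})$, as stated in the Discussions.

Put $\ell=\log t$ and, for constants $c_2$ and $C_2$ chosen below,
\[
R=\ell^2/t,\qquad n=\lceil\ell^{2D+1}\rceil,\qquad m=\lfloor c_2\ell/\log\ell\rfloor,\qquad k=\lceil C_2k_t\rceil .
\]
By Lemma~\ref{lem:match}, a ball of radius $6R$ contains at most $n$ entries of either design. Since $N/(2n)\ge t$, we can greedily select $t$ entries of $X$ that are at least $6R$ from each other and at least $\kappa/t$ from $Y$. Call them \emph{sites}.

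\paragraph*{\textbf{Locating the labels.}}
Take $M=4Nk=O_d(M^\star_t)$ samples. By the binomial Chernoff bound, every label occurs at least $2k$ times, except with probability $Ne^{-k/2}$. Reserve $k$ copies for each label. Measure $k$ other copies with the covariant measurement $\binom{k+d-1}{k}y^{\otimes k}d\mu(y)$.

The estimate $y$ is at distance at least $R$ from the true state with probability at most $\binom{k+d-1}{k}e^{-kR^2}$. This is negligible, since $kR^2\ge\ell^2$. We condition on all $N$ estimates having error below $R$. This is a product event, so the estimates of different components remain independent.

For a site $o$, select the labels whose estimates lie in $B(o,2R)$. A component with state $x$ is selected with a probability $\chi(x)$, and the function $\chi$ is the same under both hypotheses. We have $\chi(o)=1$, and $\chi=0$ outside $B(o,3R)$. In particular, at most $n$ labels are selected. In the algebra of Appendix~\ref{app:conv}, define
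\[
\cK_r^X=\sum_i\big(\chi(x_i)\tau_{x_i}\big)^r,\qquad e_r^X=\sum_{I\subseteq[N],\,|I|=r}\ \prod_{i\in I}\chi(x_i)\tau_{x_i},
\]
and likewise for $Y$. These satisfy $\|\cK_r\|_1\le n$ and $\|e_r\|_1\le n^r$.

\paragraph*{\textbf{The signal at one site.}}
For each integer $l\ge0$, at most $C2^{lD}$ entries of $Y$ lie within $2^{l+1}\kappa/t$ of $o$. None lies within $\kappa/t$. Summing over dyadic shells gives
\[
\sum_iJ_q(o,y_i)\le C(t/q)^{2D+2}\le\tfrac12
\]
when $q$ is a large constant multiple of $t$. As $o$ is an entry of $X$,
\begin{equation}
\sum_i\chi(x_i)^mJ_q(o,x_i)-\sum_i\chi(y_i)^mJ_q(o,y_i)\ge\tfrac12 .
\label{eq:peak}
\end{equation}
The function $J_q(o,x)$ is a polynomial in $\Tr ox$ of degree at most $Ct\le mk/2$. Measure $\{o,I-o\}$ on each of $mk$ copies of $x$. If the outcome $o$ occurs $j$ times, output the coefficient $b_j$ of Lemma~\ref{lem:bernstein}. This observable has mean $J_q(o,x)$ and norm at most $Ce^{Ct^2/(mk)}$. Since $\tau_x^m=x^{\otimes mk}$, Eq.~\eqref{eq:peak} implies
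\begin{equation}
\|\cK_m^X-\cK_m^Y\|_1\ge c\,e^{-Ct^2/(mk)} .
\label{eq:signal}
\end{equation}

We now transfer this signal to distinct labels. Newton's identities, which are closely related to the M\"obius expansion of Ref.~\cite{YZ}, read
\[
\cK_l=\sum_{r=1}^{l-1}(-1)^{r-1}e_r\cK_{l-r}+(-1)^{l-1}l\,e_l .
\]
Put $\eta=\max_{r\le m}\|e_r^X-e_r^Y\|_1$ and $a_l=\|\cK_l^X-\cK_l^Y\|_1$. For $l\le m$ we get
\[
a_l\le\sum_{r=1}^{l-1}n^ra_{l-r}+2l\,n\,\eta .
\]
Induction gives $a_l\le(4n)^l\eta$, because $\sum_{r\ge1}4^{-r}=1/3$ and $2l\,n\le(4n)^l/2$. With Eq.~\eqref{eq:signal}, this yields
\[
\eta\ge c(4n)^{-m}e^{-Ct^2/(mk)}.
\]

\paragraph*{\textbf{The test.}}
At site $o$, choose an $r\le m$ attaining $\eta$, and let $T_o$ be the sign of $e_r^X-e_r^Y$. Pad the selected labels with dummy labels to obtain exactly $n$, and draw a uniformly random subset of size $r$. If it contains a dummy, set $V_o=0$. Otherwise, measure $T_o$ on its reserved copies and call the outcome $V_o$.

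We have $|V_o|\le1$, and the mean of $V_o$ is $\Tr(T_oe_r)/\binom nr$. Its mean under $X$ therefore exceeds its mean under $Y$ by at least
\[
\eta\,n^{-m}\ge c\,(4n^2)^{-m}e^{-Ct^2/(mk)} .
\]
First choose $c_2$ so small that $(4n^2)^m\le t^{1/10}$. Since $mk\sim c_2C_2t^2/\ell$, we can then choose $C_2$ so large that $e^{Ct^2/(mk)}\le t^{1/10}$. The gap between the means is now at least $t^{-1/4}$ at every site.

The balls $B(o,3R)$ are disjoint. Different sites thus use different components, and the $V_o$ are independent under either hypothesis. Compare $\sum_oV_o$ with the midpoint of its two means. By Hoeffding's inequality, the error is at most $e^{-\sqrt t/8}$. Adding the negligible probabilities of the excluded events gives $\Pe\le1/t$. Additional samples cannot increase the optimal error. \hfill$\square$

\section{Mathematical supplements}\label{app:math}

\begin{lemma}[Derivatives of a $K$-copy expectation]\label{lem:der}
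If $f(x)=\Tr(Tx^{\otimes K})$ and $1\le j\le K$, then
\[
\|L_{a_1}\cdots L_{a_j}f\|_\infty\le(CjK)^{j/2}\|T\| .
\]
\end{lemma}

\begin{proof}
The value of $L_{a_1}\cdots L_{a_j}f$ at $x$ is the mixed derivative at $\zeta=0$ of the entire function $\Tr(Ty^{\otimes K})$, where $y=VxV^{-1}$ and $V=e^{i\zeta_jH_{a_j}}\cdots e^{i\zeta_1H_{a_1}}$. On the polydisc $|\zeta_l|\le(jK)^{-1/2}$ we have $\|y-x\|_2\le C\sqrt{j/K}$. Since $y$ has rank one and $\Tr y^2=1$,
\[
\|y\|_1^2=\Tr y^\dagger y=1+\tfrac12\|y-y^\dagger\|_2^2\le1+Cj/K .
\]
Thus $|\Tr(Ty^{\otimes K})|\le e^{Cj}\|T\|$ on the polydisc. Cauchy's estimate gives the claim.
\end{proof}

Bounds of the next type, with a prefactor polynomial in $K$, were proved by Vinayak, Kong, Valiant and Kakade~\cite{VKVK}. We remove that prefactor, which would overwhelm the signal at a site.

\begin{lemma}[Bernstein coefficients]\label{lem:bernstein}
Let $p$ be a real polynomial of degree $n\le K/2$ with $|p|\le1$ on $[0,1]$. Write $p(v)=\sum_{j=0}^Kb_j\binom Kjv^j(1-v)^{K-j}$. Then $|b_j|\le Ce^{2n^2/K}$ for all $j$.
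\end{lemma}

\begin{proof}
We have $b_0=p(0)$ and $b_K=p(1)$. For $0<j<K$, put $u=j/K$ and $r=u/(1-u)$, and consider
\[
P(z)=(1+z)^Kp\Big(\frac z{1+z}\Big)=\sum_lb_l\binom Klz^l .
\]
For $z=re^{i\phi}$, let $\zeta=\sqrt{-z}$ with $\operatorname{Re}\zeta\ge0$. Then
\[
|1\pm\zeta|^2=(1+r)(1\pm y),\qquad y=2\sqrt{u(1-u)}\,|\sin(\phi/2)| .
\]
The Bernstein--Walsh inequality states that $|p(v)|\le|\lambda|^n$ when $1-2v=(\lambda+\lambda^{-1})/2$ and $|\lambda|\ge1$. For $v=z/(1+z)$ it applies with $\lambda=(1+\zeta)/(1-\zeta)$. Since $1+z=(1+\zeta)(1-\zeta)$, we obtain
\[
\frac{|P(z)|}{(1+r)^K}\le(1+y)^n(1-y^2)^{(K-n)/2}\le e^{ny-Ky^2/4}\le e^{2n^2/K-Ky^2/8},
\]
where the case $z=-1$ follows by continuity. Cauchy's formula now gives
\[
|b_j|\binom Kju^j(1-u)^{K-j}\le e^{2n^2/K}\int_{-\pi}^\pi e^{-Ky^2/8}\frac{d\phi}{2\pi}\le\frac{Ce^{2n^2/K}}{\sqrt{Ku(1-u)}} .
\]
By Stirling's formula, $\binom Kju^j(1-u)^{K-j}\ge c/\sqrt{Ku(1-u)}$. The claim follows.
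\end{proof}

\end{document}
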